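# A Matter of Time: The Complexity of Off-Policy Softmax Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient can need doubly exponential time, even with exact gradients and a uniform start distribution. Off-policy policy updates let the learner choose the state density of each update. We determine how much time this freedom can save.

We weight each state that can still be improved by its softmax partition function. With $K$ actions and horizon $H$, the updates then reach an $\varepsilon$-optimal policy in $O(|\mathcal S|KH^2(12H^2/\varepsilon)^{K-1})$ steps, using a constant learning rate and no regularization. For fixed $K$ this is polynomial, and it contains no trajectory-dependent constant. The dependence on $|\mathcal S|$ and $\varepsilon$ is optimal among all schedules with bounded learning rates, including schedules designed with full knowledge of the MDP.

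The gain requires off-policy updates. We construct an MDP with $n+3$ states that our density solves in $\mathrm{poly}(n)$ steps. On it, densities generated by running a policy need $2^{2^n}$ steps, however the behavioural policies and start distributions are adapted. Finally, we use the partition function as a sampling priority and prove a polynomial sample bound, for fixed $K$, for the unmodified REINFORCE step.

## 1 Introduction

Policy gradient methods [17, 18] commonly train a softmax policy $\pi_t(a|s)\propto\exp\theta_t(s,a)$. In a finite Markov Decision Process (MDP), their expected step is

$$\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_t\,d_t(s)\,\pi_t(a|s)\,\mathrm{adv}_t(s,a),\tag{1}$$

where $\eta_t$ is a learning rate, $d_t$ is a state density, and $\mathrm{adv}_t$ is the advantage function of $\pi_t$ (notation is in App. A). The true gradient uses the discounted occupancy of $\pi_t$ as $d_t$. With this choice, convergence can take time doubly exponential in the horizon $H\doteq1/(1-\gamma)$ [10].

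Laroche and Tachet des Combes [8] proposed to treat $d_t$ as a design variable. They showed that these *policy updates* reach optimality whenever $\sum_t\eta_td_t(s)=\infty$ in every state. They also observed that this condition can leave convergence impractically slow, and recommended keeping a constant share of updates spread over the whole state space. Their work leaves the quantitative question open: can a choice of state density make softmax updates efficient, and which choice is best?

We answer it with the density

$$d_t(s)\ \propto\ Z_t(s)\,\mathbf 1\Big\{\max_a\mathrm{adv}_t(s,a)>\frac{\varepsilon}{3H}\Big\},\qquad Z_t(s)\doteq\sum_a e^{\theta_t(s,a)}.\tag{2}$$

For a fixed number $K$ of actions, this density finds an $\varepsilon$-optimal policy in time polynomial in $|\mathcal S|$, $H$ and $1/\varepsilon$. To our knowledge, no such guarantee was known for update (1) with a constant learning rate in general discounted MDPs. A matching lower bound shows that, for fixed $K$ and $\gamma\ge3/4$, the best worst-case time over all densities is $\Theta(|\mathcal S|\varepsilon^{-(K-1)})$.

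We then show that spreading the updates over all states is insufficient. There are MDPs on which density (2) takes polynomial time, while every occupancy measure, and every mixture of one with the uniform density, takes doubly exponential time.

Section 2 states these results and compares them with earlier work. Section 3 treats sampled updates, and Section 4 concludes. Full proofs are in App. B.

## 2 Theoretical analysis

Rewards lie in $[0,1]$ and $K\doteq|\mathcal A|\ge2$. This section uses one assumption and one condition throughout:

- **A1.** The advantages $\mathrm{adv}_t$ are known exactly.
- **C2.** The initial logits are $\theta_0=0$, and each $d_t$ is a probability distribution on $\mathcal S$.

A *schedule* is any sequence $(\eta_t,d_t)$ with $\eta_t\ge0$. It may depend on the MDP in any way, so our lower bounds include all adaptive rules. Normalizing $d_t$ ensures that a density only allocates the learning rate among states. We study

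$$T(\varepsilon)\doteq\inf\{t:\|v_\star-v_t\|_\infty\le\varepsilon\}.$$

### 2.1 State clocks

Define

$$x_t(s,a)\doteq e^{-\theta_t(s,a)},\qquad u_t(s)\doteq\frac{\eta_td_t(s)}{Z_t(s)},\qquad U_n(s)\doteq\sum_{t<n}u_t(s).$$

We call $U_n(s)$ the *clock* of state $s$. In these variables the update is almost linear.

**Lemma 1 (Dynamics in clock time).** *For every schedule:*

1. *The values $v_t$ are nondecreasing, $\prod_ax_t(s,a)=1$, and $Z_t(s)=\sum_a\prod_{b\ne a}x_t(s,b)\ge K$.*
2. *There are remainders $R_n(s,a)\ge0$, nondecreasing in $n$, such that*
$$x_n(s,a)=1-\sum_{t<n}u_t(s)\,\mathrm{adv}_t(s,a)+R_n(s,a).\tag{3}$$
3. *If $\eta_t\le\bar\eta\le1/H$ for all $t$, then $R_n(s,a)\le2\bar\eta H\max_{t\le n}x_t(s,a)$.*

Since $x_n>0$, Eq. (3) bounds the cumulative advantage of every action by $1+R_n$. Each state therefore has small regret *on its own clock*. The difficulty is that a state with a nearly deterministic policy has a large $Z_t(s)$, so its clock almost stops. Meanwhile, the states that depend on it keep committing to the wrong actions. Density (2) makes the clocks of all improvable states advance together.

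### 2.2 Convergence rates

Let $\Delta(s)$ be the difference between the largest and second largest entries of $q_\star(s,\cdot)$. It is zero when optimal actions are tied.

**Theorem 1 (Convergence time under the partition density).** *Let $0<\varepsilon\le H$ and $\eta_t=\eta\in(0,1/(8H^2)]$. In every MDP, density (2) is well defined for $t<T(\varepsilon)$, and*

$$\eta\,T(\varepsilon)\le\sum_s\left[8K\left(\frac{12H^2}{\max\{\varepsilon,\Delta(s)/3\}}\right)^{K-1}+\frac{6K^2H}{\varepsilon}\right]\le9|\mathcal S|K\left(\frac{12H^2}{\varepsilon}\right)^{K-1}.$$

*Proof sketch.* With a common clock, the Bellman equation combines the local regret bounds, and accuracy $\varepsilon$ is reached by clock time $4H/\varepsilon$. Until then, Eq. (3) keeps every $x_t(s,a)$ of order at most $H^2/\varepsilon$. The product formula for $Z_t$ converts clock time into a number of updates. The exponent $K-1$ comes from treating separately the periods before and after a state has separated its two best actions. ∎

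The value $\eta=1/(8H^2)$ is the standard step size $(1-\gamma)^3/8$ of [1, 15], after normalizing the occupancy. With two actions, the theorem gives $O(|\mathcal S|H^4/\varepsilon)$ updates. With more actions the exponent grows, and no density avoids this.

**Theorem 2 (Lower bound for all densities).** *Let $K\ge2$, $N\ge3$, $\gamma\ge3/4$ and $0<\varepsilon\le H/288$. There is a deterministic MDP with $N$ states and $K$ actions on which every schedule with $\eta_t\le1$ and $T(\varepsilon)<\infty$ satisfies*

$$\sum_{t<T(\varepsilon)}\eta_t\ \ge\ \frac{N-2}{2H}\left(\frac{H^2}{576\,\varepsilon}\right)^{K-1}.$$

*Proof sketch.* Each of $N-2$ independent states has an optimal self-loop, a slightly worse exit, and $K-2$ very bad actions. Learning the self-loop takes clock time of order $H/\varepsilon$. During that time, each bad action contributes a factor of order $H^2/\varepsilon$ to $Z_t$. ∎

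**Corollary 1 (Complexity of softmax policy updates).** *Fix $K\ge2$, $\gamma\ge3/4$ and $\bar\eta\in(0,1]$. For $N\ge3$ and $0<\varepsilon\le H/288$,*

$$\sup_{\text{MDPs with }N\text{ states}}\ \ \inf_{\text{schedules with }\eta_t\le\bar\eta}T(\varepsilon)=\Theta\big(N\varepsilon^{-(K-1)}\big),$$

*and density (2) attains this order.*

### 2.3 Limits of covering densities

One might hope to obtain a polynomial bound by changing where episodes start [4], or by adding an exploration policy [8]. The next theorem rules out both.

**Theorem 3 (Separation from trajectory densities).** *For every $n\ge1$, there is an MDP with $n+3$ states, four actions and $H=2(288n)^6$ such that:*

1. *Every schedule with $\eta_t\le H^{-2}$ and $d_t(s)\ge1/(H|\mathcal S|)$ for all $t,s$ has $T(1/72)\ge2^{2^n}$.*
2. *This lower bound on the density holds for the normalized discounted occupancy of every policy from every start distribution. It also holds for every stationary distribution, for the uniform density, and for all mixtures of these.*

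*Proof sketch.* We build a chain in which each state commits to a wrong action while it waits for its predecessor. Undoing the commitment takes roughly the square of the waiting time. A small probability of jumping to a uniform state leaves the advantages unchanged and forces all occupancies to cover the chain. ∎

Theorem 1 solves the same MDP in $\mathrm{poly}(n)$ updates. These results have three further consequences.

**Choice of density:** Theorem 3 includes the mixture of uniform and on-policy updates recommended in [8], under every schedule of the mixing coefficient. Coverage gives convergence in the limit. Fast convergence can require withholding almost all updates from some states for a while.

**Length of the transient phase:** When the optimal policy is unique, the first term in Theorem 1 stops growing as $\varepsilon\to0$. The time is then $O(1/\varepsilon)$ plus an explicit transient, polynomial in the inverse gaps for fixed $K$.

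**Large action sets:** The exponent is due to placing all actions in one softmax. Splitting each choice into binary decisions, a standard reduction [12], gives a bound polynomial in every parameter.

**Corollary 2 (Trees of binary softmaxes).** *Let $\gamma\ge1/2$, $0<\varepsilon\le H$ and $L=\lceil\log_2K\rceil$. Represent each action choice by a binary tree of depth $L$, with discount $\gamma^{1/L}$ per level. Density (2) on the tree nodes, run with accuracy $\varepsilon/2$ and the largest learning rate allowed by Theorem 1, yields an $\varepsilon$-optimal policy of the original MDP in $O(|\mathcal S|K(LH)^4/\varepsilon)$ updates.*

### 2.4 Related work

Agarwal et al. [1] prove asymptotic optimality of softmax policy gradient. The $O(1/t)$ rate of Mei et al. [15] depends on $\inf_{s,t}\pi_t(\pi_\star(s)|s)$, as does the bound on the transient phase in [8]. Adaptive learning rates give linear rates with a similar trajectory-dependent constant [11, 13]. Li et al. [10] show that the constant in [15] can be doubly exponentially small.

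Other remedies change the update direction [1, 9, 14], the parametrization [7], or the objective [1, 19]. Theorem 1 changes only the state density. The closest positive result is dynamic policy gradient. In finite-horizon MDPs it trains the layers backwards [5], which can be read as a state schedule on an acyclic MDP. Its discounted version [6] trains a sequence of freshly initialized policies and stores the earlier ones. It is therefore outside the class (1), and Theorem 2 shows that its $\tilde O(1/\varepsilon)$ rate is unattainable inside that class when $K\ge3$ and learning rates are bounded.

Several ingredients of our proofs are borrowed. Monotonicity is Theorem 1 of [8], and conservation of the sum of logits is used in [1]. Combining local regret bounds through the Bellman equation goes back to [2], and [1] pairs it with monotonicity for natural policy gradient. Policies inversely proportional to shifted cumulative losses are familiar from log-barrier online learning [3]. The chain in Theorem 3 follows the design of [10], with a stopping action, a continuing action and an intermediate one. Their analysis concerns the gradient from a uniform start distribution, whereas ours must hold for adversarially chosen densities.

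## 3 Partition sampling: a stochastic actor with a polynomial guarantee

We now drop A1 and update one sampled state at a time. We also drop the threshold in (2), so that the priority of a state depends on its logits alone. As in prioritized replay [16], a sum tree maintains the priorities, at cost $O(K+\log|\mathcal S|)$ per step.

> **Algorithm 1: REINFORCE with partition sampling.**
>
> **Input:** accuracy $\varepsilon$ and learning rate $\eta$.
>
> Set $\theta_0=0$ and $U_0=0$. Draw $V$ uniformly from $[0,2H/\varepsilon)$, independently of everything else.
>
> For $t=0,1,\dots$:
> 1. Set $u_t=\eta/\sum_sZ_t(s)$ and $U_{t+1}=U_t+u_t$. If $U_{t+1}>V$, return $\pi_t$.
> 2. Draw $S_t$ with probability proportional to $Z_t(\cdot)$, then $A_t\sim\pi_t(\cdot|S_t)$.
> 3. Obtain an estimate $G_t$ of $q_t(S_t,A_t)$.
> 4. Set $\theta_{t+1}=\theta_t+\eta\,G_t\nabla_\theta\log\pi_t(A_t|S_t)$.

Let $\mathcal F_t$ be the history before step $t$, excluding $V$. The estimate may come from a rollout or a critic, subject to:

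- **C3.** $G_t\in[0,H]$ and $\big|\mathbb E[G_t\mid\mathcal F_t,S_t,A_t]-q_t(S_t,A_t)\big|\le\beta$.

For example, follow $\pi_t$ from $(S_t,A_t)$ to step $k\ge0$, drawn with probability $(1-\gamma)\gamma^k$, and report $H$ times the reward at that step. This gives $\beta=0$ and uses $H$ transitions on average.

**Theorem 4 (Sample complexity).** *Assume C3, $0<\varepsilon\le H$ and $0<\eta\le\min\{\varepsilon/(3H^3),1/(KH)\}$. Algorithm 1 stops at a time $\tau$ satisfying*

$$\max_s\mathbb E\big[v_\star(s)-v_\tau(s)\big]\le\varepsilon+3H\beta,\qquad\mathbb E[\tau]\le\frac{3|\mathcal S|KH}{\eta\,\varepsilon}\left(\frac{7H^2}{\varepsilon}\right)^{K-1}.$$

*Proof sketch.* All clocks advance at the same rate in conditional expectation, so the regret argument still applies. The running time is controlled by the $(K-1)$-th moments of $x_t$, which grow polynomially in clock time. ∎

## 4 Contributions and limitations

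**Contributions:** The state density alone reduces the worst-case time of softmax policy updates from doubly exponential to polynomial, for a fixed number of actions. The partition density is optimal in $|\mathcal S|$ and $\varepsilon$. No choice of behavioural policies or start distributions matches it, and a polynomial guarantee persists with sampled updates.

**Limitations and future work:** At equal learning rates, Theorems 1 and 2 differ by a factor $H$ times a constant depending on $K$. The lower bounds concern bounded learning rates. Theorem 4 holds in expectation, and we do not claim that its exponent is optimal. It requires value estimates at states chosen by the learner, so exploration remains a separate problem. All results are tabular, and we report no experiments.

## A MDP notations

The MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, kernel $p$, rewards $r\in[0,1]$ and discount $\gamma\in[0,1)$. We write $(Pf)(s,a)\doteq\sum_{s'}p(s'|s,a)f(s')$, and $\|\cdot\|$ for the supremum norm.

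The expected discounted return of $\pi_t$ is $v_t$. We set $q_t\doteq r+\gamma Pv_t$ and $\mathrm{adv}_t(s,a)\doteq q_t(s,a)-v_t(s)$. All values lie in $[0,H]$. Let $\pi_\star$ be a deterministic optimal policy, with values $v_\star$ and $q_\star$.

Define the error $e_t\doteq v_\star-v_t\ge0$ and the gaps $g(s,a)\doteq v_\star(s)-q_\star(s,a)\in[0,H]$. Since $q_t=q_\star-\gamma Pe_t$,

$$\mathrm{adv}_t(s,a)=-g(s,a)+e_t(s)-\gamma(Pe_t)(s,a).\tag{4}$$

The *weight* received by $s$ at step $t$ is $w_t(s)\doteq\eta_td_t(s)=u_t(s)Z_t(s)$. The logit increment is $y_t\doteq\theta_{t+1}-\theta_t$. Under update (1), omitting arguments,

$$\pi_t=\frac1{Z_tx_t},\qquad x_ty_t=u_t\,\mathrm{adv}_t,\qquad|y_t|\le w_t\,\pi_t(1-\pi_t)H\le\frac{w_tH}4.\tag{5}$$

We omit the state from the notation whenever it is fixed.

## B Theoretical results

### B.1 Proof of Lemma 1

Fix a state and let $\iota_t(s)\doteq\sum_a\pi_{t+1}(a)\,\mathrm{adv}_t(a)$. Since $\sum_a\pi_t(a)\,\mathrm{adv}_t(a)=0$,

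$$\iota_t(s)=\frac{\sum_a\pi_t(a)\,\mathrm{adv}_t(a)\,(e^{y_t(a)}-1)}{\sum_a\pi_t(a)e^{y_t(a)}}.\tag{6}$$

Every term of the numerator is nonnegative. Let $P_{\pi}$ be the state transition matrix of $\pi$. The identity $v_{t+1}-v_t=\sum_{k\ge0}(\gamma P_{\pi_{t+1}})^k\iota_t$ then gives $v_{t+1}-v_t\ge\iota_t\ge0$.

Also $\sum_ay_t(a)=0$, so $\prod_ax_t(a)=1$. The formula for $Z_t=\sum_a1/x_t(a)$ follows, and AM–GM gives $Z_t\ge K$. This proves part 1.

For part 2, use $x_{t+1}=x_te^{-y_t}$ and (5), with $R_n\doteq\sum_{t<n}x_t(e^{-y_t}-1+y_t)$. Each summand is nonnegative.

For part 3, Eq. (5) gives $|y_t|\le1/4$. In this range, $y(e^y-1)\ge e^{-1/4}y^2$ and $e^{-y}-1+y\le y^2$. Multiplying (6) by $w_t$ yields

$$w_t\iota_t(s)\ge e^{-1/2}\sum_ay_t(a)^2\ge\tfrac12\sum_ay_t(a)^2.$$

Hence $\sum_ty_t(a)^2\le2\bar\eta\sum_t(v_{t+1}(s)-v_t(s))\le2\bar\eta H$, which gives the bound on $R_n$. ∎

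### B.2 Proof of Theorem 1

Put $\delta\doteq\varepsilon/(3H)$ and $B\doteq4H$. Call $s$ *active* at time $t$ if $\max_a\mathrm{adv}_t(s,a)>\delta$. If no state is active, Eq. (4) at $a=\pi_\star(s)$ gives $\|e_t\|\le H\delta<\varepsilon$. So density (2) is defined for $t<T(\varepsilon)$.

All active states have the same clock increment

$$u_t\doteq\eta\Big/\sum_{s\text{ active}}Z_t(s),$$

and inactive states have increment zero. In this proof, $u_t$ without an argument is this common increment. Set $U_n\doteq\sum_{t<n}u_t$ and $E_n\doteq\sum_{t<n}u_te_t$. Fix a finite $n$ with $1\le n\le T(\varepsilon)$. It suffices to prove the claimed bound for $\eta n$.

**Step 1: the common clock.** Substituting (4) into (3), and using $u_t(s)\le u_t$, gives for $t\le n$

$$1+g(s,a)U_t(s)-\|E_t\|\le x_t(s,a)\le1+g(s,a)U_t(s)+\|E_t\|+R_t(s,a).\tag{7}$$

The right side is nondecreasing in $t$. By Lemma 1, $R_t\le\frac1{4H}\max_{k\le t}x_k$. Therefore

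$$\max_{k\le t}x_k(s,a)\le\tfrac43\big(1+\|E_t\|+g(s,a)U_t(s)\big).\tag{8}$$

In particular, $R_n(s,\pi_\star(s))\le(1+\|E_n\|)/(3H)$.

Now sum (4) at $a=\pi_\star(s)$ with coefficients $u_t$. By (3) and $x_n>0$, the times at which $s$ is active contribute at most $1+R_n$. The other times contribute at most $\delta U_n$. Thus

$$E_n(s)-\gamma(PE_n)(s,\pi_\star(s))\le1+\frac{1+\|E_n\|}{3H}+\delta U_n.$$

At a state maximizing $E_n$, this gives $\|E_n\|\le H+(1+\|E_n\|)/3+\varepsilon U_n/3$. Hence $\|E_n\|\le2H+\varepsilon U_n/2$.

Since $\|e_{n-1}\|>\varepsilon$ and the errors are nonincreasing, we also have $\|E_n\|\ge\varepsilon U_n$. It follows that

$$U_n\le B/\varepsilon,\qquad\|E_n\|\le B,\qquad U_t\|e_t\|\le\|E_t\|\le B\quad(t\le n).\tag{9}$$

We next bound the weight received by a fixed state $s$. Order its actions by their gaps $0=g_1\le g_2\le\dots\le g_K$, so that $g_2=\Delta(s)$. Put

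$$\varepsilon_s\doteq\max\{\varepsilon,g_2/3\}\le H,\qquad X_s\doteq12H^2/\varepsilon_s.$$

Call $t<n$ *early* if $g_2U_t(s)<3B$, and *late* otherwise. The early times form an initial segment.

**Step 2: early times.** At an early time, $U_t(s)\le B/\varepsilon_s$. By (8) and (9), every action satisfies

$$x_t(s,a)\le\tfrac43\left(\tfrac54B+HB/\varepsilon_s\right)\le X_s.$$

Actions 1 and 2 also satisfy $x_t(s,a)\le\frac43(\frac54B+3B)\le6B$. Each product in the formula for $Z_t(s)$ contains one of these two actions, so $Z_t(s)\le6KBX_s^{K-2}$.

The last early step has weight at most $\eta$, and the preceding ones have total clock time at most $B/\varepsilon_s$. The early weight is therefore at most

$$6KB^2X_s^{K-2}/\varepsilon_s+\eta=8KX_s^{K-1}+\eta.$$

**Step 3: late times.** At a late time, Eq. (9) gives $\|e_t\|\le B/U_t(s)\le g_b/3$ for every $b\ge2$. Together with $q_t=q_\star-\gamma Pe_t$ and (7), this yields

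$$\tfrac23g_b\le q_t(s,1)-q_t(s,b)\le\tfrac43g_b,\qquad x_t(s,b)\ge1+\tfrac23g_bU_t(s).\tag{10}$$

So action 1 is greedy, and its logit does not decrease during late times. It also has the largest logit, since all the others are negative and the logits sum to zero. For late times $t\le\ell$, we obtain

$$Z_t(s)\le Ke^{\theta_t(s,1)}\le KZ_\ell(s).$$

If $s$ is never active at a late time, its late weight is zero. Otherwise, let $\ell$ be its last active late time. By (5) and (10),

$$\delta<\mathrm{adv}_\ell(s,1)=\sum_{b\ge2}\frac{q_\ell(s,1)-q_\ell(s,b)}{Z_\ell(s)\,x_\ell(s,b)}\le\frac{2(K-1)}{Z_\ell(s)\,U_\ell(s)}.$$

The late weight is thus at most $KZ_\ell(s)U_\ell(s)+\eta\le6K(K-1)H/\varepsilon+\eta$.

**Step 4: summation.** The weights of all states sum to $\eta n$. Adding Steps 2 and 3, and using $2\eta\le6KH/\varepsilon$, proves the first inequality.

For the second, put $X\doteq12H^2/\varepsilon\ge12$. Then $X_s\le X$ and $6K^2H/\varepsilon\le K^2X/2\le KX^{K-1}$. ∎

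### B.3 Proof of Theorem 2

**Loop domain.** There are two absorbing states, $s_+$ with reward $1/2$ and $s_-$ with reward $0$. Put $D\doteq18\varepsilon$. A *loop state* has the following actions:

| Action | Reward | Next state |
|---|---|---|
| stay | $1/2+D/H$ | itself |
| exit | $1/2$ | $s_+$ |
| fail ($K-2$ copies) | $0$ | $s_-$ |

**Lemma 2.** *Let $H\ge4$, $\varepsilon\le H/288$ and $\eta_t\le1$. Before its error becomes at most $\varepsilon$, a loop state receives weight at least $\frac1{2H}\big(H^2/(576\varepsilon)\big)^{K-1}$.*

*Proof.* All quantities refer to the loop state. Its optimal value is $H/2+D$, and

$$\mathrm{adv}_t(\text{exit})=e_t-D,\qquad\mathrm{adv}_t(\text{stay})=\frac{e_t}H,\qquad\mathrm{adv}_t(\text{fail})=e_t-D-\frac H2.$$

Let $L_n\doteq\sum_{t<n}u_t\,\mathrm{adv}_t(\text{exit})$. By monotonicity, the advantage of exit is positive only on an initial segment of times. On that segment, $0\le y_t(\text{exit})\le H/4$. Using $1-e^{-y}\ge y/(1+y)$ and (5),

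$$x_t(\text{exit})-x_{t+1}(\text{exit})\ge\frac{u_t\,\mathrm{adv}_t(\text{exit})}{1+H/4}.$$

These decrements sum to at most 1. Hence $L_n\le1+H/4\le H/2$ for every $n$, and (3) gives

$$x_t(\text{stay})\ge\frac12-\frac{DU_t}H,\qquad x_t(\text{fail})\ge\frac H2(U_t-1).$$

Put $U^\circ\doteq H/(4D)\ge4$. While $U_t\le U^\circ$, the logit of stay is at most $\log4$. The logits sum to zero, so another logit is at least $-\log4$. Therefore $1-\pi_t(\text{stay})\ge1/17$. Every other action has gap at least $D$, so $e_t\ge D/17>\varepsilon$.

The clock must therefore pass $U^\circ$ before the error is at most $\varepsilon$. Since $u_t\le1/2$, the steps with $U_t\in[U^\circ/2,U^\circ]$ have total clock time at least $U^\circ/2-1/2\ge U^\circ/4$. At each of them,

$$Z_t\ge\frac1{x_t(\text{exit})}=x_t(\text{stay})\prod_{\text{fail}}x_t(\text{fail})\ge\frac14\left(\frac{HU^\circ}8\right)^{K-2}.$$

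Their total weight $\sum u_tZ_t$ is at least $\frac1{2H}(HU^\circ/8)^{K-1}$, and $HU^\circ/8=H^2/(576\varepsilon)$. ∎

For Theorem 2, take $N-2$ loop states and sum their weights, using $\sum_sd_t(s)=1$. ∎

### B.4 Proofs of the corollaries

For Corollary 1, apply Theorem 1 with $\eta=\min\{\bar\eta,1/(8H^2)\}$, and Theorem 2 with $\sum_{t<T}\eta_t\le\bar\eta T$.

For Corollary 2, duplicate an action if necessary to obtain $2^L$ leaves. The first $L-1$ decisions in a tree give no reward. The last one gives the reward of the selected action and moves to the root of the next state.

This MDP has two actions and at most $2K|\mathcal S|$ states. Its horizon is at most $LH$, because $\gamma^{1/L}\le1-(1-\gamma)/L$. The value of a tree policy at a root is $\gamma^{(L-1)/L}\ge1/2$ times the value of the induced policy in the original MDP. Every original policy is induced by some tree policy. Accuracy $\varepsilon/2$ in the tree MDP therefore suffices, and Theorem 1 gives the bound. ∎

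### B.5 Proof of Theorem 3

We first analyse a chain with horizon $H_0$, and add the uniform jumps at the end. Set

$$\alpha\doteq\frac1{288n},\qquad H_0\doteq\alpha^{-6},\qquad\gamma_0\doteq1-\frac1{H_0},\qquad\varepsilon_i\doteq\frac1{36}-4i\alpha.$$

Thus $\varepsilon_n=1/72$, and the learning rates satisfy $\eta_t\le1/(4H_0^2)$.

**Chain domain.** The states are $s_+,s_-,s_0,\dots,s_n$. State $s_0$ is a loop state with $K=4$, horizon $H_0$ and accuracy $\varepsilon_0$. Put $D_0\doteq1/2$, and for $i\ge1$ put $D_i\doteq\varepsilon_i+2\alpha$ and $r_i\doteq D_i-\gamma_0D_{i-1}$. State $s_i$ has four actions:

| Action | Reward | Next state |
|---|---|---|
| stop, $b$ and $b'$ | $1/2$ | $s_+$ |
| continue, $c$ | $1/2+r_i$ | $s_{i-1}$ |
| hedge, $h$ | $1/2+\alpha r_i+\alpha^2$ | $s_{i-1}$ with probability $\alpha$, otherwise $s_+$ |

All rewards lie in $[0,1]$. By induction, $v_\star(s_i)=H_0/2+D_i$, and at $s_i$

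$$q_t(b)=\frac{H_0}2,\qquad q_t(c)=\frac{H_0}2+D_i-\gamma_0e_t(s_{i-1}),\qquad q_t(h)=(1-\alpha)q_t(b)+\alpha q_t(c)+\alpha^2.\tag{11}$$

Let $\tau_i\doteq\inf\{t:e_t(s_i)\le\varepsilon_i\}$. For $t<\tau_{i-1}$, we have $D_i-\gamma_0e_t(s_{i-1})\le\varepsilon_{i-1}/H_0-2\alpha\le-\alpha$. Consequently

$$q_t(c)+\alpha\le q_t(h)\le q_t(b)\qquad(t<\tau_{i-1}).\tag{12}$$

In particular $e_t(s_i)\ge D_i>\varepsilon_i$ at those times, so $\tau_i\ge\tau_{i-1}$.

**Lemma 3 (Squaring).** *Let $i\ge1$ and $\tau_i<\infty$. If $s_i$ receives weight $W\ge\alpha^{-8}$ before $\tau_{i-1}$, then it receives weight at least $\alpha^{13}W^2$ before $\tau_i$.*

*Proof.* All quantities refer to $s_i$. The two stop actions always have equal logits, so $x_t(b)^2x_t(h)x_t(c)=1$.

By (11), $v_t\ge\min\{q_t(b),q_t(c)\}$, which gives $\mathrm{adv}_t(c)\le D_i\le1$. Also $\mathrm{adv}_t(b)\ge-D_i\ge-1$. Define

$$Y_t\doteq\max_{k\le t}x_k(c),\qquad z_t\doteq\max\{x_t(b),x_t(c)\}.$$

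*Step 1: $x(b)$ and $x(c)$ cannot both become small.* We claim that, if $x_k(b)\le Y_k$ for all $k\le t$, then

$$x_t(h)\le2Y_t\qquad\text{and}\qquad z_t\ge\alpha^2Y_t/4.\tag{13}$$

The last identity in (11) also holds for advantages. Combining it with (3) and $R_k\ge0$ gives, for every $k$,

$$z_k\ge(1-\alpha)x_k(b)+\alpha x_k(c)\ge x_k(h)-R_k(h)+\alpha^2U_k.\tag{14}$$

Let $M\doteq\max_{k\le t}x_k(h)$. For $k\le t$, we have $z_k\le Y_t$, and Lemma 1 gives $R_k(h)\le M/(2H_0)\le\alpha^2M/4$. Then (14) yields $M\le2Y_t$, and hence

$$z_t\ge\alpha^2(U_t-Y_t/2).$$

On the other hand, $x_{k+1}(c)\ge x_k(c)-u_k$, so $z_t\ge Y_t-U_t$. Use the first bound when $U_t\ge3Y_t/4$, and the second otherwise. This proves (13).

*Step 2: commitment.* Write $m\doteq\tau_{i-1}$. By (12), up to time $m$ the sequence $x_t(b)$ is nonincreasing and $x_t(c)$ is nondecreasing. Thus $x_t(b)\le1\le x_t(c)=Y_t$ for $t\le m$.

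Moreover, $\theta_t(h)\le\theta_t(b)$ for $t\le m$. Indeed, if this holds at $t<m$, then $\pi_t(h)\le\pi_t(b)$. Since $\mathrm{adv}_t(b)\ge\max\{0,\mathrm{adv}_t(h)\}$, it follows that $y_t(h)\le y_t(b)$.

So $b$ has the largest logit, and (13) gives

$$Z_t\le\frac4{x_t(b)}=4\sqrt{x_t(h)x_t(c)}\le6x_t(c).$$

For $t<m$, we have $\pi_t(c)\le1/3$, so (12) gives $\mathrm{adv}_t(c)\le-2\alpha/3$. Hence

$$x_{t+1}(c)^2\ge x_t(c)^2+\tfrac43\alpha\,u_tx_t(c)\ge x_t(c)^2+\alpha w_t/5.$$

Summing gives $Y_m^2\ge\alpha W/5$. Put $\xi\doteq\alpha^2Y_m/4$. Then

$$\xi^2\ge\alpha^5W/80\ge\alpha^{-2}.$$

*Step 3: recovery.* Let $m'>m$ be the first time at which $x_t(b)\ge\xi$, with $m'=\infty$ if there is none. For $m\le t<m'$, we have $x_t(b)<\xi\le Y_t$, so (13) applies. It gives $z_t\ge\xi$, and therefore $x_t(c)\ge\xi$.

At these times $\pi_t(c)\le1/\xi\le\alpha$. By (11),

$$v_t-H_0/2\le2\alpha D_i+\alpha^2<2\alpha,$$

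that is, $e_t>\varepsilon_i$. Hence $m'\le\tau_i<\infty$.

Since $|y_t|\le1/4$ and $\mathrm{adv}_t(b)\ge-1$,

$$x_{t+1}(b)-x_t(b)\le2x_t(b)\max\{0,-y_t(b)\}\le2u_t\le1.$$

Let $k\ge m$ be the last time before $m'$ with $x_k(b)<\xi/2$. Then

$$\sum_{k<t<m'}u_t\ge\tfrac12\big(x_{m'}(b)-x_{k+1}(b)\big)\ge\tfrac12(\xi/2-1)\ge\xi/8.$$

For $k<t<m'$, we have $Z_t\ge1/x_t(h)=x_t(b)^2x_t(c)\ge\xi^3/4$. These steps have total weight at least

$$\frac{\xi^4}{32}\ge\frac{\alpha^{10}W^2}{204800}\ge\alpha^{13}W^2.\qquad∎$$

**Iterating along the chain.** Suppose that $d_t(s)\ge\rho\doteq1/(2H_0(n+3))$ for all $t,s$. We may assume $\tau_n<\infty$. Define

$$\Lambda_i\doteq\sum_{t<\tau_i}\eta_t,\qquad F_i\doteq\alpha^{13}\rho^2\Lambda_i.$$

Lemma 2 gives $\Lambda_0\ge H_0^5/2^{13}$. Since $n+3\le1/\alpha$, it follows that $F_0\ge\alpha^{-3}/2^{15}\ge2$.

If $F_{i-1}\ge1$, then $s_i$ receives weight at least $\rho\Lambda_{i-1}\ge\alpha^{-13}$ before $\tau_{i-1}$. Lemma 3 then gives $\Lambda_i\ge\alpha^{13}\rho^2\Lambda_{i-1}^2$, that is, $F_i\ge F_{i-1}^2$. Therefore

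$$\tau_n\ge\Lambda_n\ge F_n\ge2^{2^n}.$$

**Adding uniform jumps.** Put $H\doteq2H_0$, $\gamma\doteq1-1/H$ and $\lambda\doteq1/(\gamma H)$. The final MDP has the rewards of the chain and discount $\gamma$. With probability $\lambda$ its next state is uniform, and otherwise it follows the chain's kernel. Note that $\gamma(1-\lambda)=\gamma_0$.

Let $\bar v_\pi$ be the average over states of the chain value $v_\pi$. Since $\gamma_0+2/H=1$,

$$r+\gamma_0P(v_\pi+\bar v_\pi)+\frac{2\bar v_\pi}H=q_\pi+\bar v_\pi.$$

By uniqueness of solutions to the Bellman equation, the values of $\pi$ in the final MDP are $v_\pi+\bar v_\pi$ and $q_\pi+\bar v_\pi$.

The advantages are therefore unchanged, and a given schedule produces the same policies in both MDPs. Comparing with $\pi_\star$ shows that the error in the final MDP is at least the error in the chain. As $\rho=1/(H|\mathcal S|)$, part 1 follows.

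Under any policy and start distribution, each state has probability at least $\lambda/|\mathcal S|$ at every step after the initial one. Normalized discounted occupancies are thus at least $\gamma\lambda/|\mathcal S|=\rho$. Stationary distributions are at least $\lambda/|\mathcal S|\ge\rho$, and the uniform density is also at least $\rho$. Mixtures preserve this bound, which proves part 2. ∎

### B.6 Proof of Theorem 4

Let the updates continue indefinitely, ignoring $V$. Define

$$\bar U\doteq2H/\varepsilon,\qquad U^+\doteq3H/\varepsilon,\qquad\nu\doteq\inf\{t:U_t\ge\bar U\}.$$

The increment $u_t\le1$ is $\mathcal F_t$-measurable, and $U_t\le\bar U+1\le U^+$ for $t\le\nu$. Each sampled step preserves the sum of the logits in every state, so the product formula for $Z_t$ still holds.

**One-step drift.** Fix $(s,a)$, and let $d_t(s)=Z_t(s)/\sum_{s'}Z_t(s')$. The logit increment is

$$y_t=\eta G_t\,\mathbf 1\{S_t=s\}\big(\mathbf 1\{A_t=a\}-\pi_t(a|s)\big).$$

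Let $\hat q_t(b)\doteq\mathbb E[G_t\mid\mathcal F_t,S_t=s,A_t=b]$ and $\widehat{\mathrm{adv}}_t\doteq\hat q_t(a)-\sum_b\pi_t(b|s)\hat q_t(b)$. By C3, $|\widehat{\mathrm{adv}}_t|\le H$ and $|\widehat{\mathrm{adv}}_t-\mathrm{adv}_t(s,a)|\le2\beta$. Moreover, $|y_t|\le\eta H$ and

$$\mathbb E[y_t\mid\mathcal F_t]=\eta\,d_t(s)\pi_t(a|s)\,\widehat{\mathrm{adv}}_t,\qquad\mathbb E[y_t^2\mid\mathcal F_t]\le\eta^2H^2d_t(s)\pi_t(a|s).$$

We have $\eta\,d_t(s)\pi_t(a|s)\,x_t=u_t$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Thus, for every integer $1\le j\le K-1$,

$$\mathbb E[x_{t+1}^j\mid\mathcal F_t]\le x_t^j+j\,u_t\,x_t^{j-1}\big(-\widehat{\mathrm{adv}}_t+j\eta H^2\big).\tag{15}$$

**Running time.** Take $j=K-1$ and set $c_t\doteq1+2HU_t$. The last bracket in (15) is at most $2H$. AM–GM gives $jx^{j-1}\le(j-1)x^j/c+c^{j-1}$ for $x,c>0$. Together with Bernoulli's inequality, this yields

$$\mathbb E[x_{t+1}^j\mid\mathcal F_t]\le x_t^j\left(\frac{c_{t+1}}{c_t}\right)^{j-1}+(c_{t+1}-c_t)\,c_t^{j-1}.$$

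Put $\bar c\doteq1+2HU^+\le7H^2/\varepsilon$. It follows that

$$M_t\doteq x_t^j/c_t^{j-1}+\bar c-c_t$$

is a supermartingale with $M_0=\bar c$. For $t\le\nu$, it satisfies $M_t\ge x_t^j/\bar c^{\,j-1}\ge0$. On the event $\{t<\nu\}$,

$$\mathbb E\big[(U^+-U_{t+1})M_{t+1}\mid\mathcal F_t\big]\le(U^+-U_t)M_t-u_tM_t.$$

Summing and applying monotone convergence gives $\mathbb E\sum_{t<\nu}u_tM_t\le U^+\bar c$. Hence $\mathbb E\sum_{t<\nu}u_tx_t^{K-1}\le U^+\bar c^{\,K-1}$.

AM–GM applied to the product formula gives $Z_t(s)\le\sum_ax_t(s,a)^{K-1}$. Since $\eta=u_t\sum_sZ_t(s)$,

$$\eta\,\mathbb E[\nu]\le|\mathcal S|K\,U^+\bar c^{\,K-1}.$$

In particular, $\nu$ is almost surely finite. Since $\tau<\nu$, this proves the bound on $\mathbb E[\tau]$.

**Accuracy.** Take $j=1$ and $a=\pi_\star(s)$ in (15). Sum over $t<\min\{\nu,n\}$, and use $x_0=1$ and $x_t>0$. The sums $\sum u_t\,\mathrm{adv}_t$ are bounded in absolute value by $HU^+$, so letting $n\to\infty$ gives

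$$\mathbb E\sum_{t<\nu}u_t\,\mathrm{adv}_t(s,\pi_\star(s))\le1+(2\beta+\eta H^2)U^+.$$

Put $E\doteq\mathbb E\sum_{t<\nu}u_te_t$. By (4), the left side equals $E(s)-\gamma(PE)(s,\pi_\star(s))$. Therefore

$$\|E\|\le H+H(2\beta+\eta H^2)U^+.$$

The algorithm returns the index $t$ with $U_t\le V<U_{t+1}$. Given the whole sequence of updates, this event has probability at most $u_t/\bar U$ for $t<\nu$, and zero for $t\ge\nu$. Consequently, for every state,

$$\mathbb E[e_\tau(s)]\le\frac{\|E\|}{\bar U}\le\frac\varepsilon2+3H\beta+\frac32\eta H^3\le\varepsilon+3H\beta.\qquad∎$$
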